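# On the Indefiniteness of Nonsymmetric Schur Complements with Positive Principal Minors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a family of bordered matrices with a symmetric leading block, H. Th. Jongen, T. Möbert, J. Rückmann, and K. Tammer proved that a constant nonzero sign of the determinants forces a certain Schur complement to be positive definite. Without symmetry the Schur complement is only a P-matrix. We determine how indefinite it can be. For every order $p$ and every prescribed spectrum of the skew-symmetric part $K$ of a real P-matrix, we find the exact lower bound for the least eigenvalue of its symmetric part. In terms of the spectral norm the best bound is $-(\frac2\pi\ln p+O(1))\|K\|$. Then we turn to the inertia. The worst value of the $k$th smallest eigenvalue, taken over all orders, is determined up to a factor $O(\ln^2 (k+1))$, and exactly if $K$ has rank two and $k$ is odd. The proofs use coordinatewise monotone paths and the Borsuk–Ulam theorem.

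## 1. INTRODUCTION

In [6] H. Th. Jongen, T. Möbert, J. Rückmann, and K. Tammer studied the matrices

$$
\tilde M(J)=\begin{pmatrix}A&B&C(J)\\-B^T&0&0\\-C(J)^T&0&0\end{pmatrix},\qquad J\subset\{1,\dots,p\},\tag{1.1}
$$

where $C(J)$ consists of the columns of an $(n,p)$ matrix $C$ with indices in $J$. For symmetric $A$ they proved that the following conditions are equivalent [6, Theorem 3.1]:

(i) all the determinants $\det\tilde M(J)$ have the same nonzero sign;

(ii) $\tilde M(\emptyset)$ is invertible, and its Schur complement $S$ in $\tilde M(\{1,\dots,p\})$ is positive definite.

For nonlinear programs with linearly independent active gradients, this identifies M. Kojima's strong stability [9] with S. M. Robinson's strong regularity [13].

In variational inequalities $A$ need not be symmetric. Schur's formula still gives $\det\tilde M(J)=\det\tilde M(\emptyset)\det S_J$, where $S_J$ is the principal submatrix indexed by $J$. Hence (i) says that $S$ exists and is a *P-matrix*, that is, all its principal minors are positive. Every P-matrix occurs in this way: omit $B$ and take $C=I$, $A=S^{-1}$. Write

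$$
S=H+K,\qquad H=H^T,\quad K=-K^T.\tag{1.2}
$$

We ask how much of the implication (i) $\Rightarrow$ (ii) survives when $K\neq0$. How negative can the eigenvalues of $H$ be, and how many of them can lie below a given level? No bound on $\|H\|$ is assumed, so continuity alone does not even show that a bound in terms of $K$ exists.

The closest earlier results concern triangular matrices. For Volterra operators, the estimation of one Hermitian component by the other goes back to I. C. Gohberg, M. G. Krein, and V. I. Matsaev [4]; see [15] for a modern form. For matrices with real spectrum W. Kahan [7] obtained a logarithmic bound, and the exact cotangent constant is due to A. Schönhage [14] and A. Pokrzywa [12]; see also R. Mathias [10]. By orthogonal triangularization, such results cover P-matrices with real spectrum. However, eigenvalues of P-matrices can lie arbitrarily close in argument to the negative real axis as the order grows (cf. [8]), and orthogonal similarities do not preserve the P-property. The cotangent constants and the triangular examples below belong to this classical theory. Our contribution is that positivity of the principal minors alone implies the inequalities. We know of no earlier bound on $H$ in terms of $K$ alone that holds for all P-matrices.

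In Section 2 we join the origin to each unit vector by a monotone path adapted to $S$.

In Section 3 we use these paths to obtain the exact lower bound for the least eigenvalue of $H$, for every order and every spectrum of $K$. We also show that such a bound is lost if the sign condition is dropped for a single principal minor.

In Section 4 we consider the inertia of the family $H+\gamma I$ and prove bounds that do not depend on $p$. They are optimal up to a squared logarithm for every spectrum of $K$. If $K$ has rank two, they are exact for the eigenvalues of odd index. We do not know whether the logarithmic factor can be removed in general.

All matrices are real, and $\mathbb S$ is the Euclidean unit sphere of $\mathbb R^p$. The eigenvalues of $H$ are $\lambda_1(H)\le\dots\le\lambda_p(H)$, and $\eta(H)$ is the number of negative ones. The nonzero eigenvalues of $K$ are written $\pm\mathrm i\kappa_j$ with $\kappa_1\ge\kappa_2\ge\cdots$. The sequence $\kappa=(\kappa_j)$, continued by zeros, is called the *skew spectrum* of $K$ or of $S$. The spectral, trace, and Frobenius norms are then $\|K\|=\kappa_1$, $\|K\|_1=2\sum\kappa_j$, and $\|K\|_F=(2\sum\kappa_j^2)^{1/2}$.

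## 2. THE PATH THEOREM

A *schedule* is a tuple $\mu=(\mu_1,\dots,\mu_p)$ of nondecreasing, absolutely continuous functions on $[0,1]$ with $\mu_i(0)=0$ and $\mu_i(1)=1$. Together with $x\in\mathbb S$ it defines a path $z(t)=x\circ\mu(t)$ from $0$ to $x$, where $\circ$ is the componentwise product. For a skew-symmetric matrix $K$ put

$$
\alpha(K;x,\mu)=\int_0^1\!\!\int_0^1\operatorname{sgn}(t-s)\,z'(t)^TKz'(s)\,ds\,dt=2\int_0^1z'(t)^TKz(t)\,dt.\tag{2.1}
$$

The two expressions agree because $\int_0^1\operatorname{sgn}(t-s)z'(s)\,ds=2z(t)-x$ and $x^TKx=0$.

**Theorem 2.1** (Path theorem). *Let $S=H+K$ be a P-matrix, and let $w_1,\dots,w_p$ be nonnegative with sum $1$. There are schedules $\mu^x$, $x\in\mathbb S$, such that:*

(a) *$\mu^x(t)$ is continuous in $(x,t)$, and $\mu^{-x}=\mu^x$;*

(b) *$\sum_iw_i\mu_i^x(t)=t$;*

(c) *$x^THx+\alpha(K;x,\mu^x)>0$.*

*Proof.* By the theorem of M. Fiedler and V. Pták [3], for every $v\ne0$ there is an index $i$ with $v_i(Sv)_i>0$. Put

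$$
g_i(v)=\frac{\max\{v_i(Sv)_i,0\}}{|v|^2}\qquad(v\neq0).
$$

These functions are even, locally Lipschitz, homogeneous of degree zero, and bounded by $\|S\|$. The minimum of $\sum g_i^2$ on $\mathbb S$ is positive. Choose $\delta>0$ such that $\delta\|S\|$ is smaller than this minimum. Then

$$
\sum_i(\delta+g_i(v))\,v_i(Sv)_i=\delta\,v^TSv+|v|^2\sum_ig_i(v)^2>0\qquad(v\ne0).\tag{2.2}
$$

For $x\in\mathbb S$ consider, in the open positive orthant, the initial value problem

$$
\frac{d\nu_i}{du}=-\bigl(\delta+g_i(x\circ\nu)\bigr)\nu_i,\qquad\nu_i(0)=1.
$$

With $b=\delta+\|S\|$, its solution satisfies

$$
e^{-bu}\le\nu_i(u)\le e^{-\delta u}.\tag{2.3}
$$

Thus the solution exists for all $u\ge0$. It is continuous in $(x,u)$ and unchanged if $x$ is replaced by $-x$.

The function $u\mapsto\sum w_i\nu_i(u)$ has a negative derivative and maps $[0,\infty)$ onto $(0,1]$. Its inverse $u_x(t)$ is continuous in $(x,t)$ and continuously differentiable in $t$. Define $\mu^x(t)=\nu(u_x(t))$ for $t>0$, and $\mu^x(0)=0$. By (2.3) we have $\mu_i^x(t)\le t^{\delta/b}$, which gives joint continuity at $t=0$. Each $\mu_i^x$ is continuous on $[0,1]$, increasing, and continuously differentiable on $(0,1]$, so it is absolutely continuous. This proves (a) and (b).

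For $z=x\circ\mu^x$ and $t>0$ we have

$$
z_i'=-u_x'(t)\,(\delta+g_i(z))\,z_i,\qquad -u_x'(t)>0.
$$

Hence $z'^TSz>0$ by (2.2). Since $2\int_0^1z'^THz\,dt=x^THx$, integration gives (c). ∎

Let $T_1,\dots,T_p$ be independent random variables with densities $\mu_1',\dots,\mu_p'$. They are almost surely distinct, and (2.1) reads

$$
\alpha(K;x,\mu)=\mathbb E\sum_{i,j}K_{ij}x_ix_j\operatorname{sgn}(T_i-T_j).\tag{2.4}
$$

Choosing an outcome for which the sum is at least its mean, we obtain the following purely algebraic consequence.

**Corollary 2.2.** *If $S$ is a P-matrix and $x\neq0$, there is a permutation $\omega$ of $\{1,\dots,p\}$ such that*

$$
\sum_iS_{ii}x_i^2+2\sum_{\omega(i)>\omega(j)}S_{ij}x_ix_j>0.
$$

For symmetric $S$ the left-hand side is $x^TSx$, and we recover the implication (i) $\Rightarrow$ (ii).

REMARK 2.1. Coordinatewise monotone motions governed by such matrices also occur in the oblique reflection problem [1]. The continuity and symmetry in (a) and the normalization (b) will be needed only in Section 4.

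## 3. THE LEAST EIGENVALUE AND THE SCHUR COMPLEMENT

Put $q=\lfloor p/2\rfloor$ and

$$
c_j=\frac1p\cot\frac{(2j-1)\pi}{2p}\quad(1\le j\le q),\qquad\beta_p(\kappa)=2\sum_{j=1}^qc_j\kappa_j.\tag{3.1}
$$

Since $\cot\theta\le1/\theta$ on $(0,\pi/2]$,

$$
\beta_p(\kappa)\le\frac4\pi\sum_{j\ge1}\frac{\kappa_j}{2j-1}.\tag{3.2}
$$

For fixed $\kappa$ the right-hand side is the limit of $\beta_p(\kappa)$ as $p\to\infty$.

**Theorem 3.1.**

(a) *Every P-matrix $S=H+K$ of order $p$ with skew spectrum $\kappa$ satisfies*

$$
\lambda_1(H)>-\beta_p(\kappa).\tag{3.3}
$$

*In particular, this holds for the Schur complement in (1.1) under condition (i), whether or not $A$ is symmetric.*

(b) *For all $\kappa_1\ge\dots\ge\kappa_q\ge0$ and all $\varepsilon>0$ there is a triangular P-matrix of order $p$ with this skew spectrum and with $\lambda_1(H)=-\beta_p(\kappa)+\varepsilon$.*

The proof combines Theorem 2.1 with the next lemma. The lemma is a finite-dimensional form of a classical computation for the integration operator (cf. [4], [10]).

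**Lemma 3.2.** *For $x\in\mathbb S$ let $(\sigma_j)$ be the skew spectrum of $W(x)=(x_ix_j\operatorname{sgn}(i-j))$. Then $\sigma_j\le c_j$ for $1\le j\le q$, with equality for $x=e:=p^{-1/2}(1,\dots,1)^T$.*

*Proof.* Let $W(x)v=\mathrm i\sigma v$ with $\sigma>0$ and $0\ne v\in\mathbb C^p$. Put

$$
b_l=\sum_{j\le l}x_jv_j-\sum_{j>l}x_jv_j\qquad(0\le l\le p).
$$

Then

$$
b_p=-b_0,\qquad b_l-b_{l-1}=2x_lv_l,\qquad x_l(b_l+b_{l-1})=2\mathrm i\sigma v_l.
$$

Elimination of $v_l$ gives

$$
b_l=\exp\bigl(-2\mathrm i\arctan(x_l^2/\sigma)\bigr)\,b_{l-1}.\tag{3.4}
$$

Thus $v$ is determined linearly by $b_0$. It follows that $b_0\ne0$ and, as $W(x)$ is normal, that the eigenvalue is simple. Moreover, $b_p=-b_0$ shows that $f(\sigma)=\sum_l\arctan(x_l^2/\sigma)$ is an odd multiple of $\pi/2$.

The function $f$ is positive and strictly decreasing, and $\arctan$ is concave on $[0,\infty)$. For $\sigma_j>0$ we therefore have

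$$
\frac{(2j-1)\pi}2\le f(\sigma_j)\le p\arctan\frac1{p\sigma_j},
$$

which gives $\sigma_j\le c_j$.

Conversely, let $x=e$ and $\sigma=c_j$. Starting from $b_0=1$, the recursion (3.4) ends with $b_p=-1$. Then $v_l=(b_l-b_{l-1})/(2x_l)$ defines an eigenvector for $\mathrm ic_j$. ∎

*Proof of Theorem 3.1.* The nonzero singular values of a skew-symmetric matrix are the nonzero terms of its skew spectrum, each taken twice. Von Neumann's trace inequality and Lemma 3.2 give

$$
\Bigl|\sum_{i,j}K_{ij}x_ix_j\operatorname{sgn}(i-j)\Bigr|\le\beta_p(\kappa).
$$

The same bound holds after any renumbering of the coordinates. Hence (2.4) implies

$$
|\alpha(K;x,\mu)|\le\beta_p(\kappa)\tag{3.5}
$$

for every skew-symmetric $K$ with skew spectrum $\kappa$, every $x\in\mathbb S$, and every schedule $\mu$. Now (a) follows from Theorem 2.1(c).

For (b), use Lemma 3.2 to write $W(e)=\sum_{j\le q}c_j(u_jv_j^T-v_ju_j^T)$ with orthonormal vectors $u_1,v_1,\dots,u_q,v_q$. Put

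$$
K=\sum_{j\le q}\kappa_j(u_jv_j^T-v_ju_j^T)
$$

and

$$
H_0=\bigl(-K_{ij}\operatorname{sgn}(i-j)\bigr).\tag{3.6}
$$

The matrix $H_0$ is symmetric and $H_0+K$ is strictly upper triangular. So $H_0+K+\varepsilon I$ is a P-matrix for every $\varepsilon>0$, and (a) gives $\lambda_1(H_0)\ge-\beta_p(\kappa)$. On the other hand,

$$
e^TH_0e=-\sum_{i,j}K_{ij}W(e)_{ij}=-\beta_p(\kappa).
$$

Hence $\lambda_1(H_0+\varepsilon I)=-\beta_p(\kappa)+\varepsilon$. ∎

**Corollary 3.3.** *Let $p\ge2$ and $\Gamma_p=2\sum_{j\le q}c_j$. Every P-matrix of order $p$ satisfies*

$$
\lambda_1(H)>-\Gamma_p\|K\|\qquad\text{and}\qquad\lambda_1(H)>-\sqrt{1-1/p}\;\|K\|_F.
$$

*Both constants are best possible, and*

$$
\frac2\pi(\ln p-1)\le\Gamma_p\le\frac2\pi(\ln p+2).
$$

*Proof.* The first inequality follows from $\kappa_j\le\|K\|$. The second follows from the Cauchy–Schwarz inequality and $2\sum c_j^2=\|W(e)\|_F^2=1-1/p$. For sharpness take $\kappa_j=1$ and $\kappa_j=c_j$, respectively, in Theorem 3.1(b). The estimates of $\Gamma_p$ follow from $1/\theta-2/\pi\le\cot\theta\le1/\theta$ on $(0,\pi/2]$ and from

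$$
\tfrac12\ln(2l+1)\le\sum_{j=1}^l\frac1{2j-1}\le1+\tfrac12\ln(2l-1)\qquad(l\ge1).\tag{3.7}
$$

∎

For symmetric $A$ it suffices to test (i) along one maximal chain of index sets (cf. [6, Lemma 3.2]). This reduction breaks down under arbitrarily small asymmetry.

**Proposition 3.4.** *Let $J_0\subset\{1,\dots,p\}$ have $d\ge1$ elements. There are matrices $S=H+K$ with $\operatorname{rank}K\le2$ and $\|K\|$ arbitrarily small such that $\det S_J>0$ for all $J\ne J_0$, while $\lambda_1(H)=-1/(2d-1)$.*

*Proof.* We may assume $J_0=\{1,\dots,d\}$. Let $\mathbf 1$ denote a vector of ones, and let $U$ be the $(d,p-d)$ matrix of ones. For $\varepsilon>0$ put

$$
G=I_d-\frac2{2d-1}\mathbf 1\mathbf 1^T,\qquad S=\begin{pmatrix}G&2\varepsilon U\\-2\varepsilon U^T&\varepsilon^2I_{p-d}\end{pmatrix}.
$$

All proper principal submatrices of $G$ are positive definite, and $\lambda_1(H)=\lambda_1(G)=-1/(2d-1)$. If $J$ has $l\ge1$ elements outside $J_0$, then Schur's formula gives

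$$
\det S_J=\varepsilon^{2l}\det\bigl(G_{J\cap J_0}+4l\,\mathbf 1\mathbf 1^T\bigr)>0.
$$

Finally, let $\varepsilon$ tend to zero. ∎

These results apply to variational inequalities as follows. In the Karush–Kuhn–Tucker system of a program with $C^2$ constraint functions $f_i$, replace the gradient of the objective by a $C^1$ vector field $F$. At a solution $(\bar x,\bar u)$ put

$$
A=DF(\bar x)+\sum_i\bar u_i\nabla^2f_i(\bar x).
$$

Let the columns of $C$ be the gradients of the active inequality constraints with zero multiplier, and let those of $B$ be the other active gradients. By [13, Theorem 3.1], the solution is strongly regular if and only if $\tilde M(\emptyset)$ is invertible and $S$ is a P-matrix.

In that case let $X,Y$ solve $AX+BY=C$, $B^TX=0$. Then $S=C^TX=X^TA^TX$, so

$$
K=\tfrac12X^T(A^T-A)X.
$$

In particular $\operatorname{rank}K\le\operatorname{rank}(A-A^T)$. Corollary 3.3 shows that strong regularity implies the approximate second-order condition

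$$
(Xv)^TA(Xv)>-\tfrac12\Gamma_p\,\|X^T(A-A^T)X\|\qquad(v\in\mathbb S),
$$

and that $\Gamma_p$ cannot be lowered.

## 4. ON THE INERTIA OF THE SHIFTED FAMILY

We now consider $H+\gamma I$ for $\gamma>0$. Note that $\eta(H+\gamma I)\ge k$ if and only if $-\lambda_k(H)>\gamma$.

At $\gamma=0$ there is no bound independent of $p$, even if $K$ has rank two. To see this, take the triangular P-matrix $S=(2\max\{j-i,0\})+\varepsilon I$. Here $K=(j-i)$ and $H=(|i-j|)+\varepsilon I$. If $\sum x_i=0$, then

$$
\sum_{i,j}|i-j|\,x_ix_j=-2\sum_{l<p}(x_1+\dots+x_l)^2.
$$

So $\eta(H)=p-1$ for small $\varepsilon>0$.

Let $\kappa\neq0$ be a nonincreasing sequence of nonnegative numbers with finitely many nonzero terms. Define $\Lambda_k(\kappa)$ as the supremum of $-\lambda_k(H)$ over all P-matrices, of any order $p\ge k$, with skew spectrum $\kappa$. Put

$$
\Phi_k(\kappa)=\frac1k\sum_{j\le k}\kappa_j+\sum_{j>k}\frac{\kappa_j}j.\tag{4.1}
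$$

This is the discrete Calderón operator, which is known to govern triangular truncation [15].

**Theorem 4.1.** *For every such $\kappa$ and every $k\ge1$,*

$$
\tfrac14\,\Phi_k(\kappa)\le\Lambda_k(\kappa)\le33\ln^2(15k)\,\Phi_k(\kappa).
$$

If the rank of $K$ is bounded, no logarithm is needed.

**Theorem 4.2.** *Let $S=H+K$ be a P-matrix of order $p$ with $\operatorname{rank}K=r>0$. For every integer $l\ge0$ with $rl+1\le p$,*

$$
\lambda_{rl+1}(H)>-\frac2\pi\,\frac{\|K\|_1}{2l+1}.\tag{4.2}
$$

*For $r=2$ this is the best bound independent of $p$. That is, for odd $k$,*

$$
\Lambda_k(\kappa_1,0,0,\dots)=\frac{4\kappa_1}{\pi k}.\tag{4.3}
$$

Both upper bounds are proved by finding, in a given subspace, a unit vector whose path has a small value of $\alpha$. We use the Borsuk–Ulam theorem for this purpose, as is customary in the theory of $n$-widths [11].

We first fix some notation. Let $S$ be a P-matrix, and let $K'$ be a skew-symmetric matrix of the same order, with rank $r>0$ and trace norm $\tau$. The real normal form gives $K'=R^T\Omega R$. Here $\Omega$ is an orthogonal skew-symmetric $(r,r)$ matrix, and the columns $a_1,\dots,a_p$ of $R$ satisfy $\sum|a_i|^2=\tau$.

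Apply Theorem 2.1 to $S$ with $w_i=|a_i|^2/\tau$. For $x\in\mathbb S$ and odd $h\in\mathbb Z$ put

$$
y_x(t)=\sum_ix_i\mu_i^x(t)\,a_i,\qquad\xi_h(x)=\int_0^1e^{-h\pi t\Omega}\,y_x'(t)\,dt\in\mathbb R^r.\tag{4.4}
$$

**Lemma 4.3.** *The maps $\xi_h$ are continuous and odd. For every integer $l\ge0$,*

$$
\alpha(K';x,\mu^x)\le\frac2\pi\Biggl(\sum_{h=1,3,\dots,2l-1}\frac{|\xi_h(x)|^2}h+\frac\tau{2l+1}\Biggr).\tag{4.5}
$$

*Proof.* We have $\Omega^2=-I$, so $e^{h\pi\Omega}=-I$ for odd $h$. Integration by parts gives

$$
\xi_h(x)=-y_x(1)+h\pi\Omega\int_0^1e^{-h\pi t\Omega}y_x(t)\,dt.
$$

The first assertion now follows from Theorem 2.1(a).

By the Cauchy–Schwarz inequality and Theorem 2.1(b), almost everywhere

$$
|y_x'|^2\le\Bigl(\sum_ix_i^2(\mu_i^x)'\Bigr)\Bigl(\sum_i|a_i|^2(\mu_i^x)'\Bigr)=\tau\sum_ix_i^2(\mu_i^x)'.
$$

Hence $\int_0^1|y_x'|^2\,dt\le\tau$. Regard $\mathbb R^r$ as $\mathbb C^{r/2}$, with $\Omega$ as multiplication by $\mathrm i$. The Fourier series of $e^{-\pi t\Omega}y_x'$ then yields the orthogonal expansion

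$$
y_x'(t)=\sum_{h\text{ odd}}e^{h\pi t\Omega}\xi_h(x),\qquad\sum_{h\text{ odd}}|\xi_h(x)|^2\le\tau.
$$

Moreover,

$$
\int_0^1\operatorname{sgn}(t-s)\,\Omega e^{h\pi s\Omega}\,ds=\frac{2e^{h\pi t\Omega}-I-e^{h\pi\Omega}}{h\pi}=\frac2{h\pi}\,e^{h\pi t\Omega}.
$$

Consequently,

$$
\alpha(K';x,\mu^x)=\int_0^1\!\!\int_0^1\operatorname{sgn}(t-s)\,y_x'(t)^T\Omega\,y_x'(s)\,ds\,dt=\frac2\pi\sum_{h\text{ odd}}\frac{|\xi_h(x)|^2}h.
$$

To obtain (4.5), discard the terms with $h<0$ and use $1/h\le1/(2l+1)$ for $h\ge2l+1$. ∎

*Proof of Theorem 4.2.* Take $K'=K$. Let $V$ be spanned by orthonormal eigenvectors for the $rl+1$ smallest eigenvalues of $H$. The map

$$
(\xi_1,\xi_3,\dots,\xi_{2l-1}):\ \mathbb S\cap V\to\mathbb R^{rl}
$$

is continuous and odd, so it has a zero $x$ by the Borsuk–Ulam theorem. (For $l=0$ take any $x\in\mathbb S\cap V$.) Theorem 2.1(c) and (4.5) give

$$
\lambda_{rl+1}(H)\ge x^THx>-\frac{2\tau}{\pi(2l+1)}.
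$$

This proves (4.2) and the inequality "$\le$" in (4.3).

For the reverse inequality let $k$ be odd, $p>k$, and $\theta_j=k\pi j/p$. Since $\sum_{j=1}^pe^{2\mathrm i\theta_j}=0$, the vectors $\sqrt{2/p}\,(\sin\theta_j)_j$ and $\sqrt{2/p}\,(\cos\theta_j)_j$ are orthonormal. Therefore

$$
K_{ij}=\frac{2\kappa_1}p\sin(\theta_i-\theta_j)
$$

defines a matrix with skew spectrum $(\kappa_1,0,\dots)$. The matrix $H_0$ associated with it by (3.6) has the entries $-(2\kappa_1/p)\sin(k\pi|i-j|/p)$. It is circulant because $k$ is odd. Its eigenvalues, indexed by $s$ modulo $p$, are

$$
-\frac{2\kappa_1}p\sum_{d=0}^{p-1}\sin\frac{k\pi d}p\cos\frac{2\pi sd}p=-\frac{\kappa_1}p\Bigl(\cot\frac{(k+2s)\pi}{2p}+\cot\frac{(k-2s)\pi}{2p}\Bigr).
$$

For each of the $k$ integers $s$ with $|s|\le(k-1)/2$, the limit as $p\to\infty$ is

$$
-\frac{4\kappa_1}\pi\,\frac k{k^2-4s^2}\le-\frac{4\kappa_1}{\pi k}.
$$

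Since $H_0+K+\varepsilon I$ is a triangular P-matrix for every $\varepsilon>0$, (4.3) follows. ∎

If $r$ is large, a subspace of dimension $k$ has too few degrees of freedom to annihilate the coefficients $\xi_h$. We annihilate a random projection of them instead. For this we use an inequality of Y. Gordon [5, Corollary 1.2]. Let $\Theta$ be a nonempty closed subset of the unit sphere of $\mathbb R^N$. If the $(d,N)$ matrix $Z$ and the vectors $g\in\mathbb R^N$, $\tilde g\in\mathbb R^d$ have independent standard normal entries, then

$$
\mathbb E\min_{u\in\Theta}|Zu|\ \ge\ \mathbb E|\tilde g|-\mathbb E\max_{u\in\Theta}g^Tu.\tag{4.6}
$$

**Lemma 4.4.** *Let $V\subset\mathbb R^p$ be a subspace of dimension $k\ge2$, and let $\Psi:\mathbb S\cap V\to\mathbb R^N$ be continuous and odd. Then*

$$
\min_x|\Psi(x)|^2\le\frac\pi k\,\mathbb E\max_x\bigl(g^T\Psi(x)\bigr)^2.
$$

*Proof.* We may assume that $\rho=\min|\Psi|>0$. Apply (4.6) with $d=k-1$ and $\Theta=\{\Psi(x)/|\Psi(x)|\}$. For every $Z$ the map $Z\Psi$ has a zero by the Borsuk–Ulam theorem, so the left-hand side of (4.6) vanishes. Since $|\tilde g|\ge d^{-1/2}\sum|\tilde g_j|$, we obtain

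$$
\sqrt{k/\pi}\le\sqrt{2d/\pi}\le\mathbb E|\tilde g|\le\mathbb E\max_{u\in\Theta}g^Tu\le\rho^{-1}\,\mathbb E\max_x|g^T\Psi(x)|.
$$

Squaring and applying Jensen's inequality completes the proof. ∎

*Proof of Theorem 4.1.* Denote the two summands in (4.1) by $\varphi$ and $\psi$, in this order, and put $L=\ln(15k)$.

*The upper bound.* For $k=1$ it follows from (3.2) and (3.3). Let $k\ge2$, and let $S=H+K$ be a P-matrix of order $p\ge k$ with skew spectrum $\kappa$. Use the real normal form to write $K=K'+K''$, with skew spectra $(\kappa_1,\dots,\kappa_k,0,\dots)$ and $(\kappa_{k+1},\kappa_{k+2},\dots)$. Apply the construction (4.4) to $K'$, whose trace norm is $\tau=2k\varphi$, and put

$$
\Psi(x)=\bigl(h^{-1/2}\xi_h(x)\bigr)_{h=1,3,\dots,2k-1}\in\mathbb R^{rk}.
$$

Split a standard normal vector $g\in\mathbb R^{rk}$ into corresponding blocks $g_h$, and let

$$
Y(t)=\sum_{h=1,3,\dots,2k-1}h^{-1/2}e^{h\pi t\Omega}g_h.
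$$

By (4.4),

$$
g^T\Psi(x)=\sum_ix_i\int_0^1a_i^TY(t)\,(\mu_i^x)'(t)\,dt.
$$

Each $(\mu_i^x)'$ is a probability density. Therefore, simultaneously for all $x\in\mathbb S$,

$$
\bigl(g^T\Psi(x)\bigr)^2\le\sum_i\max_{0\le t\le1}\bigl(a_i^TY(t)\bigr)^2.\tag{4.7}
$$

Fix a unit vector $a\in\mathbb R^r$ and put $\zeta(t)=a^TY(t)$. For each $t$ this is a centered normal variable with variance $1+\frac13+\dots+\frac1{2k-1}$, which is at most $L/2$ by (3.7).

Also, $\zeta$ is a trigonometric polynomial in $\pi t$ of degree less than $2k$, and $\zeta(t+1)=-\zeta(t)$. Bernstein's inequality gives $|\zeta'|\le2k\pi\max_{[0,1]}|\zeta|$. Let $t_1,\dots,t_{7k}$ be the midpoints of the $7k$ equal subintervals of $[0,1]$. Since $2k\pi/(14k)<1/2$, we have

$$
\max_{[0,1]}|\zeta|\le2\max_j|\zeta(t_j)|.
$$

For standard normal variables $\chi_1,\dots,\chi_{7k}$, not necessarily independent, Jensen's inequality gives

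$$
\mathbb E\max_j\chi_j^2\le4\ln\sum_j\mathbb E\,e^{\chi_j^2/4}=4\ln(7\sqrt2\,k)\le4L.
$$

Consequently $\mathbb E\max_{[0,1]}\zeta^2\le4\cdot(L/2)\cdot4L=8L^2$. The expectation of the right-hand side of (4.7) is thus at most $8\tau L^2$.

Let $V$ be spanned by orthonormal eigenvectors for the $k$ smallest eigenvalues of $H$. By Lemma 4.4 there is an $x\in\mathbb S\cap V$ with

$$
|\Psi(x)|^2\le8\pi\tau L^2/k=16\pi L^2\varphi.
$$

For this $x$, inequality (4.5) with $l=k$ yields

$$
\alpha(K';x,\mu^x)\le32L^2\varphi+\frac2\pi\varphi.
$$

Next apply (3.5) and (3.2) to $K''$. For $j\le k$ use $\kappa_{k+j}\le\varphi$, and for $j>k$ use $2j-1\ge k+j$. This gives

$$
\alpha(K'';x,\mu^x)\le\frac4\pi\sum_{j\ge1}\frac{\kappa_{k+j}}{2j-1}\le\frac2\pi L\varphi+\frac4\pi\psi.
$$

Since $\alpha$ is linear in its first argument, Theorem 2.1(c) now shows that

$$
-\lambda_k(H)\le-x^THx<\Bigl(32L^2+\frac2\pi(1+L)\Bigr)\varphi+\frac4\pi\psi\le33L^2(\varphi+\psi).
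$$

*The lower bound.* A direct sum of P-matrices is a P-matrix, and its skew spectrum is obtained by merging those of the summands. We use two such sums.

First let $0<\gamma<4\varphi/(3\pi)$. For $j\le k$ put $u_j=3\kappa_j/\varphi$. If $u_j\ge1$, let $k_j$ be the largest odd integer not exceeding $u_j$, and otherwise let $k_j=0$. Then $k_j\ge(u_j-1)/2$, whence $\sum_{j\le k}k_j\ge k$.

If $k_j>0$, then $4\kappa_j/(\pi k_j)>\gamma$. By (4.3) there is a P-matrix with skew spectrum $(\kappa_j,0,\dots)$ whose symmetric part has at least $k_j$ eigenvalues below $-\gamma$. Take the direct sum of these matrices, and append a block $\begin{pmatrix}1&\kappa_j\\-\kappa_j&1\end{pmatrix}$ for every unused nonzero $\kappa_j$. The resulting matrix has skew spectrum $\kappa$ and $\lambda_k(H)<-\gamma$. Hence

$$
\Lambda_k(\kappa)\ge\frac{4\varphi}{3\pi}.\tag{4.8}
$$

Second, split $\kappa$ into the $k$ sequences $(\kappa_i,\kappa_{i+k},\kappa_{i+2k},\dots)$, $1\le i\le k$. Apply Theorem 3.1(b) to each of them, with large order and small $\varepsilon$. For the $i$th matrix, $-\lambda_1(H)$ can be made arbitrarily close to

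$$
\frac4\pi\sum_{l\ge1}\frac{\kappa_{i+(l-1)k}}{2l-1}\ \ge\ \frac2\pi\sum_{l\ge1}\frac{\kappa_{lk}}l\ \ge\ \frac2\pi\sum_{l\ge1}\ \sum_{lk<j\le(l+1)k}\frac{\kappa_j}j\ =\ \frac2\pi\psi.
$$

Their direct sum shows that $\Lambda_k(\kappa)\ge2\psi/\pi$. Together with (4.8), this gives $\varphi+\psi\le\frac{5\pi}4\Lambda_k(\kappa)\le4\Lambda_k(\kappa)$. ∎

In terms of inertia, the upper bounds have the following consequence.

**Corollary 4.5.** *Let $S=H+K$ be a P-matrix of any order, let $\gamma>0$, and suppose that $k=\eta(H+\gamma I)\ge1$. Then*

$$
\frac k{\ln^2(15k)}<17\,\frac{\|K\|_1}\gamma\qquad\text{and}\qquad k<\frac2\pi\,(\operatorname{rank}K)\,\frac{\|K\|_1}\gamma.
$$

*Proof.* We have $\gamma<-\lambda_k(H)$, and $K\ne0$ by Theorem 3.1. The first inequality follows from Theorem 4.1 and $\Phi_k(\kappa)\le\|K\|_1/(2k)$. For the second, take $l=\lfloor(k-1)/r\rfloor$ in (4.2), where $r=\operatorname{rank}K$. Then $rl+1\le k$ and $2l+1\ge k/r$. ∎

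REMARK 4.1. The lower bound in Theorem 4.1 shows that the first inequality of Corollary 4.5 cannot be improved by more than the logarithmic factor and a constant. For triangular matrices no logarithm occurs [4], [15]. Whether $\Lambda_k(\kappa)/\Phi_k(\kappa)$ is bounded by an absolute constant remains open.
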